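# Stabilizing Horizons of LPV Data Predictive Control with Iterated Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When *linear parameter-varying* (LPV) *data-driven predictive control* (DPC) is applied to a nonlinear plant, the scheduling is recomputed from the predicted trajectory until the two agree. We ask whether the resulting controller locally stabilizes a nonzero setpoint. We assume exact and sufficiently exciting data, inactive inequality constraints, and a controllable and observable frozen model. For almost every pair of frozen and linearized models of order $n$, all long horizons are stabilizing if and only if the $n$ smallest roots of an explicit polynomial lie in the open unit disc and are separated in modulus from the others. Without this separation, the stabilizing horizons can have a density strictly between zero and one, which we compute. With no genericity assumption, the number of quadratic programs needed to halve an infinitesimal error either stays bounded for long horizons, which implies stability, or grows at least linearly. Convergence alone is insufficient: for one second-order plant, the iteration converges locally and the closed loop is unstable for all positive weights and all horizons beyond the deadbeat one. For the output-feedback scheme with a controllable linearization, a correction based on the same data restores local stability.

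## I. Introduction

Nonlinear plants often have to be regulated to several operating points. Predictive control based on an LPV embedding is attractive for this task, because the online problem is a *quadratic program* (QP) once the scheduling trajectory is fixed. Verhoek, Berberich, Haesaert, Tóth and Abbas [1] construct this QP directly from data, using the LPV Fundamental Lemma [2]. They prove exponential stability of the origin when the future scheduling is known. For nonlinear plants, where it is not known, they adopt the iteration of Cisneros, Voss and Werner [3]: solve the QP, recompute the scheduling from its solution, and repeat until convergence [1, Alg. 4]. Their example uses this iteration at a nonzero setpoint.

This combination raises a question. A converged prediction is a true trajectory of the plant, and a terminal equality constraint makes it end at the setpoint. *Does the closed loop then converge to the setpoint, at least locally and for long horizons?* The guarantees of [1] do not decide this, since the scheduling is recomputed at the next sample. Nor can the setpoint be moved to the origin without changing the embedding. At the origin, the frozen LPV model equals the linearization of the plant. Elsewhere it generally does not.

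Hespe and Werner [4] give conditions for local convergence of the iteration and show that its limit is feasible but generally suboptimal. Its relation to sequential quadratic programming is developed in [5], [6]. Stability results for related schemes concern the origin of the embedding [7], or use Jacobians that are exact at the setpoint [8]. Closest to our question, Koelewijn et al. [9] show that LPV stability certificates for a fixed controller need not extend to nonzero equilibria. We know of no characterization of the stabilizing horizons of the iterated scheme. Under Assumption 1 below, our contributions are:

- **C1:** The long-horizon closed-loop poles and the density of the stabilizing horizons, for almost every pair of frozen and linearized models.
- **C2:** A necessary and sufficient condition for horizon-independent local convergence of the iteration. We prove that such convergence implies local stability for long horizons, and that otherwise the iteration count grows at least linearly.
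- **C3:** A plant on which the iteration converges locally but destabilizes under all positive weights and all horizons beyond the deadbeat one, and a correction of the output-feedback predictor.
- **C4:** An analysis of the unbalanced disc of [1], which shows both regular and oscillating dependence on the horizon.

Several tools are classical. Invariant subspaces describe the asymptotics of nonsymmetric Riccati equations [10], and value distributions of divergent continued fractions are studied in [11]. Our lower bound uses pseudo-eigenvectors as for Toeplitz matrices [12], together with the exponential weights of Combes and Thomas [13].

Section II states the problem and Section III describes the controller locally. Sections IV and V give C1 and C2, Section VI gives C3, and Section VII gives C4. Section VIII concludes.

*Notation.* Vector norms are Euclidean, matrix norms are induced, $\rho$ is the spectral radius, and $\mathrm j^2=-1$. The Hankel matrix of depth $L$ is $\mathcal H_L$. The density of $S\subset\mathbb N$ is $\lim_{T\to\infty}|S\cap[1,T]|/T$. The constants $C,c>0$ do not depend on the horizon.

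## II. Problem statement

### A. System definition

Consider the plant
$$x_{k+1}=f(x_k,u_k)=A(p_k)x_k+B(p_k)u_k,\qquad p_k=\psi(\nu_k),\tag{1}$$
where $x_k\in\mathbb R^n$, $\nu_k=\operatorname{col}(u_k,y_k)$, the functions $A,B$ are affine, and $\psi$ is $C^2$. The setpoint $(x^{\rm r},u^{\rm r})$ is an equilibrium, with corresponding values $\nu^{\rm r},p^{\rm r}$. We treat both schemes of [1].

**State-feedback case:** Here $y=x$. The scheme has a terminal weight $Z\succ0$ and a terminal set with $x^{\rm r}$ in its interior. Its horizon is $N$.

**Output-feedback case:** The plant is
$$y_k+\sum_{l=1}^{\ell}\alpha_l(p_{k-l})y_{k-l}=\sum_{l=1}^{\ell}\beta_l(p_{k-l})u_{k-l},\tag{2}$$
with affine $\alpha_l,\beta_l$. We take (1) to be its observer form, with $n=\ell n_y$, $y=x^{(1)}$, $x^{(\ell+1)}=0$ and
$$x^{(l)}_{k+1}=x^{(l+1)}_k-\alpha_l(p_k)y_k+\beta_l(p_k)u_k .$$
The scheme has horizon $N+\tau$, where $\tau\ge\ell$, and fixes the last $\tau$ samples at $\nu^{\rm r}$. Their scheduling is then $p^{\rm r}$, so this constraint amounts to $x_N=x^{\rm r}$. An output weight $Q_y\succ0$ corresponds to the state weight $Q=\operatorname{blkdiag}(Q_y,0)$.

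Put $\nu^{\mathtt p}=p\otimes\nu$. The recorded data $\breve\nu$ are required to satisfy the condition of [1, Prop. 1] at the depth $L$ used by the predictor:
$$\operatorname{rank}\begin{bmatrix}\mathcal H_L(\breve\nu)\\ \mathcal H_L(\breve\nu^{\mathtt p})\end{bmatrix}=\big(n_p(n_u+n_y)+n_u\big)L+n.\tag{3}$$
If $\nu^{\mathtt p}$ is regarded as a free input, the plant equation becomes linear and time-invariant. The right side of (3) is the dimension of its space of length-$L$ trajectories, so the data span that space. The predictor imposes $\nu^{\mathtt p}_i=\bar p_i\otimes\nu_i$ on this span and is therefore exact for each scheduling sequence $\bar p$. Apart from inequality constraints, both schemes solve
$$\begin{aligned}\min\quad&\sum_{i=0}^{N-1}\big(\|x_i-x^{\rm r}\|_Q^2+\|u_i-u^{\rm r}\|_R^2\big)\\ \text{s.t.}\quad&x_{i+1}=A(\bar p_i)x_i+B(\bar p_i)u_i,\end{aligned}\tag{4}$$
with either the constraint $x_N=x^{\rm r}$ or the added cost $\|x_N-x^{\rm r}\|_Z^2$. Here $x_0$ is the current state.

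Two linear models belong to the setpoint. The *frozen model* is $(A_0,B_0)=(A(p^{\rm r}),B(p^{\rm r}))$. The *linearized model* is $(A_1,B_1)=(\partial_xf,\partial_uf)(x^{\rm r},u^{\rm r})$. For $t\in\mathbb C$, set
$$(A_t,B_t)=(1-t)(A_0,B_0)+t(A_1,B_1).\tag{5}$$
The following is assumed throughout.

**Assumption 1.** The data are noise-free and satisfy (3) for each horizon considered. The setpoint is interior to all inequality constraints. Moreover, $R\succ0$, $Q\succeq0$, $(A_0,B_0)$ is controllable, $(A_0,Q)$ is observable, and $N\ge n$.

### B. Problem formulation

Call $w=(u_0,x_1,\dots,u_{N-1},x_N)$ a *plan*. One iteration takes a plan $\bar w$, sets $\bar p_i=\psi(\bar\nu_i)$ with $\bar x_0=x_0$, and returns the solution $S_N(\bar w,x_0)$ of (4). The controller applies the first input of a fixed point $w=S_N(w,x_0)$. We consider only fixed points near the constant plan at the setpoint.

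**Problem 1.** Determine which long horizons make the setpoint locally exponentially stable, and what convergence of the iteration implies about this stability.

## III. Local representation of the controller

### A. Linearization

We now measure states and inputs relative to the setpoint. Let $X=[\,I\ \ 0\,]$. Put $\Gamma=X$ for the terminal equality and $\Gamma=[\,-Z\ \ I\,]$ for the terminal cost. With $\xi_i=\operatorname{col}(x_i,\lambda_i)$, consider
$$\begin{aligned}x_{i+1}&=A_tx_i+B_tu_i,& 0&=Ru_i+B_0^\top\lambda_{i+1},\\ \lambda_i&=Qx_i+A_0^\top\lambda_{i+1},& 0&=\Gamma\xi_N,\end{aligned}\tag{6}$$
for $0\le i<N$. The equation for $\lambda_0$ only defines $\lambda_0$. The other equations form a square system in $\zeta=(w,\lambda_1,\dots,\lambda_N)$, with parameter $x_0$. Its matrix is
$$K_N(t)=K_N(0)-tP_N\Pi,\qquad \Pi\zeta=w .$$
We call $(u_i,x_{i+1},\lambda_{i+1})$ stage $i$. The matrices $K_N(0)$ and $P_N$ couple only adjacent stages, and their norms are bounded in $N$.

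**Lemma 1.** *The map $S_N$ is $C^2$ near zero, and its derivative in $\bar w$ at zero is $M_N=\Pi K_N(0)^{-1}P_N$. Hence*
$$\det(I-tM_N)=\det K_N(t)/\det K_N(0).$$
*If $K_N(1)$ is invertible, each small $x_0$ has a unique small fixed point. The Jacobian $\Phi_N$ of the closed loop is then the map $x_0\mapsto x_1$ defined by (6) at $t=1$.*

*Proof.* At $\bar p\equiv p^{\rm r}$, the equality constraints of (4) have full row rank and the cost is positive definite on their kernel. Thus $K_N(0)$ is invertible.

The multipliers vanish at the setpoint. Variations of $A(\bar p_i)^\top$ and $B(\bar p_i)^\top$ in the optimality conditions therefore have no first-order effect. The dynamics linearize to
$$x_{i+1}=A_0x_i+B_0u_i+(A_1-A_0)\bar x_i+(B_1-B_0)\bar u_i .$$
Apply the implicit function theorem, first with $\bar w$ as a parameter and then with $\bar w=w$. Small solutions satisfy the inequality constraints. At a fixed point, $\bar p_0$ is the true scheduling, so the plant moves to $x_1$. ∎

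At $t=1$, the state in (6) follows the linearized model while the multiplier follows the frozen model. This mismatch causes the phenomena below.

**Definition 1.** A horizon is *regular* if $K_N(1)$ is invertible. A regular horizon is *stabilizing* if $\rho(\Phi_N)<1$ and *destabilizing* if $\rho(\Phi_N)>1$.

For the nonlinear closed loop, these two conditions give local exponential stability and instability, respectively.

### B. The characteristic pencil

Eliminating $u_i$ from (6) gives $E_t\xi_{i+1}=F_t\xi_i$, where
$$E_t=\begin{bmatrix}I&G_t\\0&A_0^\top\end{bmatrix},\qquad F_t=\begin{bmatrix}A_t&0\\-Q&I\end{bmatrix},\qquad G_t=B_tR^{-1}B_0^\top.\tag{7}$$
Let $\Delta_t(z)=\det(zE_t-F_t)$. If $\Delta_t\not\equiv0$, it has $2n$ roots, counting multiplicities and roots at infinity. A *group* of roots contains all copies of each of its members. We write $V(S)$ for a basis matrix of the deflating subspace of a group $S$.

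Split the roots into groups $S_-\not\ni\infty$ and $S_+\not\ni0$, and put $V_\pm=V(S_\pm)$. By the Weierstrass form, $[V_-\ V_+]$ and $[E_tV_-\ F_tV_+]$ are invertible, and
$$F_tV_-=E_tV_-J_-,\qquad E_tV_+=F_tV_+J_+ .$$
The eigenvalues of $J_-$ are the roots in $S_-$. Those of $J_+$ are the reciprocals of the roots in $S_+$. The solutions of the recursion are exactly
$$\xi_i=V_-J_-^ic_-+V_+J_+^{N-i}c_+,\qquad 0\le i\le N.\tag{8}$$

**Lemma 2.** *Suppose $\Delta_t\not\equiv0$ and $G_t=gg_0^\top$ for vectors $g,g_0$ such that $(A_t,g)$ and $(A_0,g_0)$ are controllable. Then $XV(S)$ is invertible for every group $S$ of $n$ roots that omits $0$ or omits $\infty$.*

The proof is in Appendix A.

## IV. Stabilizing horizons

Suppose $\Delta_1\not\equiv0$ and order its roots as $|z_1|\le\dots\le|z_{2n}|$. We distinguish two configurations.

- **Gap:** $|z_n|<|z_{n+1}|$.
- **Split pair:** $z_n=\bar z_{n+1}=re^{\mathrm j\theta}$ with $0<r<\infty$, $0<\theta<\pi$, and $|z_{n-1}|<r<|z_{n+2}|$.

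For $n=1$, read $z_0=0$ and $z_3=\infty$.

**Condition 1.** The matrices $XV(z_1,\dots,z_n)$ and $\Gamma V(z_{n+1},\dots,z_{2n})$ are invertible.

By Lemma 2, Condition 1 holds in both configurations if there is a single input, a terminal equality, and a controllable linearized model.

**Theorem 1** (Long-horizon closed loop).

*(i) Suppose there is a gap and Condition 1 holds. Then all large $N$ are regular, and the eigenvalues of $\Phi_N$ converge to $z_1,\dots,z_n$.*

*(ii) Suppose there is a split pair and Condition 1 holds. There is $\theta_0\in\mathbb R$ such that, for every $\epsilon>0$, all large $N$ with $|\sin(N\theta+\theta_0)|\ge\epsilon$ are regular. Along these horizons, up to errors tending to zero, the eigenvalues of $\Phi_N$ are $z_1,\dots,z_{n-1}$ and*
$$\operatorname{Re}z_n-\operatorname{Im}z_n\,\cot(N\theta+\theta_0).\tag{9}$$
*Let also $\theta/\pi$ be irrational. If $|z_{n-1}|<1$, the stabilizing horizons have density*
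$$\delta=\frac1\pi\left(\arctan\frac{1-\operatorname{Re}z_n}{\operatorname{Im}z_n}+\arctan\frac{1+\operatorname{Re}z_n}{\operatorname{Im}z_n}\right)\in(0,1),\tag{10}$$
*and the destabilizing horizons have density $1-\delta$. If $|z_{n-1}|>1$, the destabilizing horizons have density one.*

*(iii) Fix the weights. Let $(A_0,B_0,A_1,B_1)$ range over all real quadruples in the state-feedback case, and over those in observer form in the output-feedback case. For Lebesgue almost every quadruple, no root lies on the unit circle, and either (i) applies or (ii) applies with $\theta/\pi$ irrational. For these quadruples, all sufficiently long horizons are stabilizing if and only if*
$$|z_n|<\min\{1,|z_{n+1}|\}.$$

*Proof.* (i) Use (8) with $S_-=\{z_1,\dots,z_n\}$. Choose $r$ with $|z_n|<r<|z_{n+1}|$ and put $c_+=r^Nd$. The boundary conditions become
$$\begin{bmatrix}XV_-&XV_+(rJ_+)^N\\ \Gamma V_-(J_-/r)^N&\Gamma V_+\end{bmatrix}\begin{bmatrix}c_-\\d\end{bmatrix}=\begin{bmatrix}x_0\\0\end{bmatrix}.\tag{11}$$
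The off-diagonal blocks tend to zero, so all large $N$ are regular. Since $x_1=XV_-J_-c_-+rXV_+(rJ_+)^{N-1}d$, we obtain $\Phi_N\to(XV_-)J_-(XV_-)^{-1}$.

(ii) Now let $V_-$ and $V_+$ be real bases for the $n-1$ smallest and the $n-1$ largest roots. Let $v$ be an eigenvector for $z_n$. The real solutions of the recursion are
$$\xi_i=V_-J_-^ic_-+\operatorname{Re}(\chi z_n^iv)+r^NV_+J_+^{N-i}d,$$
with $c_-,d\in\mathbb R^{n-1}$ and $\chi\in\mathbb C$. Divide the terminal condition by $r^N$. Up to a perturbation of the coefficient matrix that tends to zero, the boundary conditions are
$$XV_-c_-+\operatorname{Re}(\chi Xv)=x_0,\qquad \operatorname{Re}(\chi e^{\mathrm jN\theta}\Gamma v)+\Gamma V_+d=0.\tag{12}$$

By Condition 1, $XV_-$ and $\Gamma V_+$ have rank $n-1$. Choose nonzero real row vectors $\eta,\eta'$ annihilating them. Condition 1 and complex conjugation give $\eta Xv\ne0$ and $\eta'\Gamma v\ne0$. Scale $v$ and $\eta'$ so that $\eta Xv=1$ and $\eta'\Gamma v=e^{\mathrm j\theta_0}$. With $\varphi=N\theta+\theta_0$, (12) gives
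$$\operatorname{Re}\chi=\eta x_0,\qquad \operatorname{Re}\chi\,\cos\varphi-\operatorname{Im}\chi\,\sin\varphi=0,$$
and its remaining equations determine $c_-$ and $d$. The determinant of (12) is thus a nonzero constant times $\sin\varphi$.

For $|\sin\varphi|\ge\epsilon$, the inverse of (12) is uniformly bounded. Hence such $N$ are eventually regular, and $\Phi_N-\Phi(\varphi)\to0$, where
$$\Phi(\varphi)x_0=XV_-J_-c_-+\operatorname{Re}(\chi z_nXv)$$
is computed from (12). On $\ker\eta=\operatorname{im}XV_-$ we have $\chi=0$, so $\Phi(\varphi)$ acts there as $J_-$. Also,
$$\eta\,\Phi(\varphi)=(\operatorname{Re}z_n-\operatorname{Im}z_n\cot\varphi)\,\eta .$$
This proves (9).

If $\theta/\pi$ is irrational, $\varphi$ is equidistributed modulo $\pi$. Discard the horizons for which $|\sin\varphi|<\epsilon$ or (9) is within $\epsilon$ of $\pm1$. Their density tends to zero with $\epsilon$. If $|z_{n-1}|\ne1$, the limiting eigenvalues decide stability for all remaining large horizons. The proportion of phases for which (9) lies in $(-1,1)$ is (10), which gives the stated densities.

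(iii) The genericity statement is proved in Appendix B. The equivalence then follows from (i) and (ii). ∎

With irrational $\theta/\pi$, the pole (9) has a Cauchy distribution over the horizon. The number $\pi\delta$ is the angle under which the segment $[-1,1]$ is seen from $z_n$. A split pair persists under small perturbations of the models and weights, so this behavior is not confined to exceptional parameters.

## V. Convergence of the scheduling iteration

Theorem 1 concerns the fixed point, however it is computed. We now relate it to the iteration. Define
$$\kappa_N=\min\{k\ge1:\ \|M_N^k\|\le\tfrac12\}\in\mathbb N\cup\{\infty\}.$$
This is the number of QPs needed to halve every infinitesimal error in the plan.

### A. Fast convergence implies stability

**Definition 2.** A number $t\in\mathbb C$ is *balanced* if $\Delta_t\not\equiv0$, exactly $n$ roots lie strictly inside and $n$ strictly outside the unit circle, and the corresponding matrices $XV_-$ and $\Gamma V_+$ are invertible.

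**Lemma 3.** *The number $0$ is balanced. If $t$ is balanced, then $K_N(t)^{-1}$ exists and is bounded uniformly for large $N$.*

The proof is in Appendix C.

**Theorem 2** (Bounded or linear iteration count).

*(i) Suppose every $t$ with $|t|\le1$ is balanced. There are $C$, $\sigma>1$ and $N_0$ such that every $N\ge N_0$ is stabilizing and $\|M_N^k\|\le C\sigma^{-k}$ for all $k$. For $N\ge N_0$, the iteration converges and the closed loop is exponentially stable on neighborhoods whose radii do not depend on $N$.*

*(ii) Otherwise, there is $c>0$ such that $\kappa_N\ge cN$ for all large $N$.*

*In particular, if $\liminf_{N\to\infty}\kappa_N/N=0$, then all sufficiently long horizons are stabilizing.*

*Proof.* (i) Since $\|P_N\|$ is bounded, a Neumann series extends the bound of Lemma 3 to an $N$-independent neighborhood of each balanced $t$. By compactness, $K_N(t)^{-1}$ is uniformly bounded for $|t|\le\sigma$ and $N\ge N_0$, with some $\sigma>1$. Cauchy's estimates for
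$$(I-tM_N)^{-1}=I+t\,\Pi K_N(t)^{-1}P_N$$
give the bound on $M_N^k$. Since $1$ is balanced, the proof of Theorem 1(i) shows that $\Phi_N$ converges to a Schur matrix.

Each nonlinear optimality equation is one of finitely many fixed $C^2$ functions of adjacent stages. The derivative of the full system is therefore bounded and Lipschitz on a fixed ball, uniformly in $N$. The inverses of $K_N(0)$ and $K_N(1)$ are uniformly bounded too. The contraction proof of the implicit function theorem thus defines $S_N$ and the fixed point on $N$-independent balls, with uniformly bounded and uniformly Lipschitz derivatives.

Fix $k$ with $C\sigma^{-k}\le1/4$. On a smaller $N$-independent ball, $k$ iterations contract by a factor $1/2$. Finally, a quadratic Lyapunov function for $\lim\Phi_N$ is a Lyapunov function for all the closed loops with large $N$, on a common neighborhood.

(ii) Let $|t|\le1$ be unbalanced. If $K_N(t)\zeta=e$ and $w=\Pi\zeta$, then $w-tM_Nw=\Pi K_N(0)^{-1}e$. Hence
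$$w-t^kM_N^kw=\sum_{l=0}^{k-1}(tM_N)^l\,\Pi K_N(0)^{-1}e.\tag{13}$$
By Lemma 3, $K_N(0)^{-1}$ and $M_N$ are uniformly bounded.

*Case 1: $\Delta_t$ has no zero on the unit circle.* Let $V_-$ and $V_+$ belong to the roots inside and outside it. Since $t$ is unbalanced, $XV_-$ or $\Gamma V_+$ has a nonzero kernel vector $d$. Take $\xi_i=V_-J_-^id$ or $\xi_i=V_+J_+^{N-i}d$, respectively, and define $u_i$ by (6). One of $x_0$ and $\Gamma\xi_N$ vanishes, and the other is exponentially small. Thus $\|e\|\le C\exp(-\gamma N)$ for some $\gamma>0$.

The norm of $\zeta$ is bounded below. For the second choice, $\xi_N=V_+d\ne0$. For the first, $\xi_1\ne0$, since otherwise $x_0=0$ would force $\lambda_0=0$. The identity $K_N(0)\zeta=e+tP_Nw$ now bounds $\|w\|$ below for large $N$. By (13), with a constant $C\ge2$,
$$\|M_N^k\|\ge1-C^{k+1}\exp(-\gamma N).$$
This exceeds $1/2$ for $k\le cN$ if $c$ is small and $N$ is large.

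*Case 2: $\Delta_t(z)=0$ for some $|z|=1$.* Take $\xi_i=z^iv$ with $0\ne v\in\ker(zE_t-F_t)$. The corresponding states and inputs are not all zero. Otherwise the same sequence would solve the recursion at $t=0$, contrary to Lemma 3. Normalize $v$ so that each stage of $w$ has norm one. The residual $e$ is bounded and supported in the first and last stages.

Let $D$ multiply stage $i$ by $\exp(-\gamma|i-N/2|)$. Only adjacent stages are coupled, so $\|DK_N(0)D^{-1}-K_N(0)\|=O(\gamma)$ uniformly in $N$. For a small fixed $\gamma>0$, both $DK_N(0)^{-1}D^{-1}$ and $DM_ND^{-1}$ are therefore uniformly bounded. Then (13) gives
$$\|D(w-t^kM_N^kw)\|\le C^{k+1}\exp(-\gamma N/2).$$
On the stages with $|i-N/2|\le N/4$, the unweighted difference has norm at most $C^{k+1}\exp(-\gamma N/4)$. These stages carry asymptotically half of $\|w\|^2$. For small $c$, we obtain $\|M_N^k\|\ge1/\sqrt2-o(1)$ uniformly in $k\le cN$. ∎

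*Remark 1.* The linear order in (ii) cannot be improved. Take $x_{k+1}=3(x_k-1)x_k+u_k$ with $p=x-1$, setpoint $(1,1)$, $Q=R=1$ and a terminal equality. Then $\Delta_1=3-2z$, so (ii) applies. Since $A_0=0$, stage $i$ of the linearized iterate depends only on $\bar x_i$. Hence $M_N^N=0$.

### B. A frequency-domain test

For a single-input single-output plant (2), let $b_t/a_t$ be the transfer function of $(A_t,B_t)$, where $a_t(z)=\det(zI-A_t)$. In observer form, both polynomials are affine in $t$. A Schur complement in (7) gives $\Delta_t=(-z)^n\phi_t$, with
$$\phi_t(z)=a_0(1/z)\,a_t(z)+\frac{Q_y}{R}\,b_0(1/z)\,b_t(z).\tag{14}$$

**Corollary 1.** *For the single-input single-output output-feedback scheme, Theorem 2(i) applies if and only if $a_t,b_t$ are coprime for all complex $|t|\le1$ and*
$$|\phi_1(z)-\phi_0(z)|<\phi_0(z)\qquad\text{for all }|z|=1.\tag{15}$$

*Proof.* On the unit circle, $\phi_0>0$. Thus (15) says exactly that no $\Delta_t$ with $|t|\le1$ vanishes there. In that case the number of roots inside the circle is constant, and so equals $n$. Coprimeness is controllability of $(A_t,B_t)$, and Lemma 2 then shows that $t$ is balanced.

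Conversely, if $(A_t,B_t)$ is uncontrollable, the dynamic and terminal rows of $K_N(t)$ are dependent for every $N$. By Lemma 3, $t$ is unbalanced. ∎

### C. Divergence under a split pair

**Proposition 1.** *Suppose there is a split pair and Condition 1 holds. Let $\theta(t)$ be the argument of the root of $\Delta_t$ that continues $z_n$ for real $t$ near $1$. If $\theta'(1)\ne0$, then $M_N$ has a real eigenvalue greater than one for all large $N$.*

*Proof.* On a short interval $[1-\epsilon,1]$, the split pair and Condition 1 persist, and the bases in (12) can be chosen continuously. The determinant of the exact, scaled boundary system is
$$m(t)\sin\big(N\theta(t)+\theta_0(t)\big)+o(1)$$
uniformly on this interval, with $m,\theta_0$ continuous and $m$ nowhere zero. For large $N$ it takes both signs. Hence $K_N(t)$ is singular for some $t\in(1-\epsilon,1)$, and $1/t$ is an eigenvalue of $M_N$ by Lemma 1. ∎

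Damping does not remove this instability of the iteration, since $(1-\omega)I+\omega M_N$ has an eigenvalue greater than one for every $\omega>0$. At regular horizons, Newton's method can still compute the fixed point locally. Theorem 1(ii) describes the controller that it would deliver.

## VI. Applying the scheme at nonzero setpoints

### A. Convergence and tuning are not sufficient

Theorem 2 measures convergence by norms of powers. A bound on the spectral radius cannot replace this, even if it is uniform in the horizon and the weights.

**Theorem 3.** *Let $\varepsilon=10^{-3}$, $y^{\rm r}=1$ and $u^{\rm r}=1+\varepsilon$. In the original coordinates, consider*
$$\begin{gathered}y_k+p_{k-1,1}\,y_{k-1}+\varepsilon y_{k-2}=u_{k-1}+2p_{k-2,2}\,u_{k-2},\\ p_k=\big(y_k^2-1,\ u_k/u^{\rm r}-1\big),\end{gathered}\tag{16}$$
*under the output-feedback scheme. For all $Q_y,R>0$ and all $N\ge3$, we have $\rho(M_N)<2/3$, while $\Phi_N$ has a real eigenvalue below $-3/2$.*

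*Proof.* Here $b_t=z+2t$ and $a_t=zb_t+\varepsilon$, which are coprime for all $t$. The trajectories of $(A_t,B_t)$ are therefore parametrized by a scalar sequence $v$ through
$$u_i=v_{i+2}+2tv_{i+1}+\varepsilon v_i,\qquad y_i=v_{i+1}+2tv_i,$$
with state coordinates $(v_i,v_{i+1})$. The terminal equality reads $v_N=v_{N+1}=0$.

Multipliers in (6) exist, and are unique, exactly when the cost gradient annihilates all frozen trajectories with zero initial and final state. These trajectories are spanned by unit impulses in $v$ at the positions $2,\dots,N-1$, taken at $t=0$. With $s=Q_y/R$, the conditions are $u_{i-2}+\varepsilon u_i+sy_{i-1}=0$, that is,
$$v_i+2tv_{i-1}=-\frac{\varepsilon}{1+s}\big(v_{i-2}+\varepsilon v_i+2tv_{i+1}+v_{i+2}\big),\quad 2\le i<N.\tag{17}$$
Let $\mu=\max_i4^{-i}|v_i|$. For $|t|\le3/2$, (17) gives
$$4^{-i}|v_i|\le\Big(\tfrac34+\varepsilon\big(\tfrac1{16}+\varepsilon+12+16\big)\Big)\mu\le0.8\,\mu .$$
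Thus $\mu=\max\{|v_0|,|v_1|/4\}$. In particular, $x_0=0$ forces $v=0$. So $K_N(t)$ is invertible for $|t|\le3/2$, and Lemma 1 gives $\rho(M_N)<2/3$.

At $t=1$, write $v_2=k_0v_0+k_1v_1$. Equation (17) at $i=2$ gives
$$|v_2+2v_1|\le\varepsilon(1+16\varepsilon+128+256)\mu\le0.4\,\mu .$$
Hence $|k_0|\le0.4$ and $|k_1+2|\le0.1$. The characteristic polynomial of $\Phi_N$ is $z^2-k_1z-k_0$. Its value at $-3/2$ is at most $2.25-2.85+0.4<0$, so it has a root below $-3/2$. ∎

The excluded horizon $N=2$ leaves no freedom to optimize and gives deadbeat control.

*Remark 2.* Data generated by (16) itself can satisfy (3). On windows of length $L$, regard the $5L+2$ entries of $y_0,y_1,u_i,p_i\otimes\nu_i$ as polynomials in $y_0,y_1,u_0,\dots,u_{L-1}$. They are linearly independent. Indeed, consider the last sample $i$ in a vanishing combination. Comparing powers of $u_i$ removes all its terms except $y_i^3-y_i$. This is the only term cubic in $u_{i-1}$ if $i\ge2$, or in $y_i$ if $i\le1$, so it disappears too. Only the free variables $y_0,y_1$ remain at the end. Thus $5L+2$ windows arbitrarily near the setpoint give independent columns. Since $(A_1,B_1)$ is controllable, they can be joined into one trajectory.

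### B. Correcting the predictor

In model-based control, the mismatch is avoided by using Jacobians that are exact at the setpoint [8], or by moving the anchor of the embedding [6]. The same idea can be implemented with the existing data. In the original coordinates, replace the constraint $\nu_i^{\mathtt p}=\bar p_i\otimes\nu_i$ on the predicted samples by
$$\nu_i^{\mathtt p}=\bar p_i\otimes\nu_i+\big(\psi'(\nu^{\rm r})(\nu_i-\bar\nu_i)\big)\otimes\nu^{\rm r}.\tag{18}$$
This gives a QP of the same size and requires only the Jacobian $\psi'$ of the known scheduling map.

**Proposition 2.** *Consider the output-feedback scheme with (18), and let $(A_1,B_1)$ be controllable. For every $N\ge n$, the iteration converges locally and the setpoint is locally exponentially stable.*

*Proof.* By (3), the corrected predictor generates exactly the trajectories of
$$x_{i+1}=A(\bar p_i)x_i+B(\bar p_i)u_i+(A_1-A_0)(x_i-\bar x_i)+(B_1-B_0)(u_i-\bar u_i).$$
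Its fixed points are trajectories of the plant. The proof of Lemma 1 now applies with $(A_1,B_1)$ in place of $(A_0,B_0)$ and with $P_N=0$. Thus $M_N=0$, and $\Phi_N$ is the closed-loop matrix of linear-quadratic predictive control of $(A_1,B_1)$ with a terminal equality.

Along that linear closed loop, the shifted plan shows that the optimal cost decreases by at least the stage cost. Hence $u_k,y_k\to0$. The observer form is observable, so $x_k\to0$ and $\rho(\Phi_N)<1$. ∎

## VII. Example: Unbalanced disc system

### A. Setup

Eliminating the angular speed from the disc model of [1] gives
$$y_{k+2}-(1+d)y_{k+1}+dy_k-h\sin y_k=bu_k,\qquad p_k=\operatorname{sinc}y_k .$$
We take $d=0.95$, $h=0.051$ and $b=0.011$. These values reproduce the equilibrium input $-1.77$ reported in [1] at $y^{\rm r}=\pi/8$. As in its noise-free comparison with model-based control, we use $Q_y=R=1$. Then $b_t=b$ and
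$$a_0=(z-1)(z-d)-h\operatorname{sinc}y^{\rm r},\qquad a_1-a_0=h(\operatorname{sinc}y^{\rm r}-\cos y^{\rm r})=:\Lambda .$$

### B. Setpoints near the upright position

On the unit circle, $\phi_0=|a_0|^2+b^2\ge2b|a_0|$ and $|\phi_1-\phi_0|=|\Lambda||a_0|$. Corollary 1 therefore applies if $|\Lambda|<2b$, which holds for $|y^{\rm r}|\le1.2$. For these setpoints, including the one used in [1], all long horizons are stabilizing and have a uniformly bounded iteration count.

### C. A setpoint with a split pair

Take $y^{\rm r}=2\pi/3$, so $u^{\rm r}\approx-4.02$. This setpoint is interior to the constraints of [1]. It is stable under the constant input $u^{\rm r}$, since $a_1=z^2-1.95z+0.9755$ is Schur. We have
$$\Delta_1(z)=(z^2-1.95z+0.9755)(qz^2-1.95z+1)+0.000121z^2,$$
where $q=0.95-0.051\cdot3\sqrt3/(4\pi)\approx0.9289117$.

This polynomial changes sign on $(0.90,0.91)$ and on $(1.20,1.21)$. By Vieta's formulas, the other two roots have sum in $(1.929,1.950)$ and product in $(0.953,0.973)$. They are therefore nonreal and form a split pair. Condition 1 holds by Lemma 2. The rounded values are
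$$z_1=0.903,\qquad z_{2,3}=0.973\pm0.149\,\mathrm j,\qquad z_4=1.200 .$$

Here $\theta\approx0.152$, and (10) gives $\delta\approx0.53$. The phase in (9) thus completes a cycle about every 21 horizons. Whether or not $\theta/\pi$ is irrational, every sufficiently late cycle contains roughly ten stabilizing and roughly ten destabilizing horizons.

Moreover,
$$\theta'(1)=-\operatorname{Im}\frac{\Lambda\,(qz_2^2-1.95z_2+1)}{z_2\,\Delta_1'(z_2)}\approx0.16 .$$
By Proposition 1, the fixed point is unstable under the iteration for all long horizons, with or without damping. With the correction (18), Proposition 2 gives local convergence and stability for every $N\ge2$.

## VIII. Conclusions

At a nonzero setpoint, iterated scheduling combines the dynamics of the linearized plant with the multiplier equations of the frozen model. For almost every such pair, the roots of one polynomial determine whether the stabilizing horizons have density zero, density one, or the intermediate density (10). For every pair satisfying Assumption 1, a sublinear iteration count implies stability for long horizons, whereas convergence at each horizon does not. All results are local and assume exact data and inactive inequality constraints. Noisy data and setpoints on the constraint boundary remain open.

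## Appendix

### A. Proof of Lemma 2

Choose a row vector $\pi_0$ with $\pi_0A_t^lg=0$ for $l\le n-2$ and $\pi_0A_t^{n-1}g=1$. Then $T=\operatorname{col}(\pi_0,\pi_0A_t,\dots,\pi_0A_t^{n-1})$ is invertible. Put $V=V(S)$.

If $\infty\notin S$, the first block row of $F_tV=E_tVJ$ gives $\pi_0A_t^{l+1}XV=\pi_0A_t^lXVJ$ for $l\le n-2$. Thus
$$TXV=\operatorname{col}(h,hJ,\dots,hJ^{n-1}),\qquad h=\pi_0XV.$$
If $0\notin S$, the identity $E_tV=F_tVJ$ gives the same rows in reverse order, with $h=\pi_0A_t^{n-1}XV$.

In either case, if $XV$ is singular, then $(h,J)$ is unobservable, and some eigenvector of $J$ lies in $\ker XV$. The pencil then has an eigenvector $\xi=\operatorname{col}(0,\lambda)$ with $\lambda\ne0$. Write $\alpha E_t\xi=\beta F_t\xi$ with $(\alpha,\beta)\ne0$. This reads
$$\alpha\,gg_0^\top\lambda=0,\qquad \alpha A_0^\top\lambda=\beta\lambda .$$
Necessarily $\alpha\ne0$. So $\lambda$ is an eigenvector of $A_0^\top$ with $g_0^\top\lambda=0$, contradicting controllability. ∎

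### B. Proof of genericity in Theorem 1(iii)

The argument is algebraic, so its test points need not satisfy Assumption 1.

*Location of the roots.* At $B_0=B_1=0$,
$$\Delta_1(z)=\det(zI-A_1)\det(zA_0^\top-I).$$
Choose $A_0,A_1$ so that the $2n$ roots are real, finite, nonzero and distinct. In observer form, do so with diagonal coefficient matrices. In both classes the roots can be moved smoothly and independently. The rational map from the quadruple to the monic normalization of $\Delta_1$ is therefore a submersion at one point, and hence almost everywhere. Preimages of null sets under this map are null.

On real monic polynomials with simple roots, the real roots and the moduli and arguments of the conjugate pairs are local coordinates. So almost every such polynomial has no root on the unit circle, has equal moduli only within conjugate pairs, and has no nonreal root with argument in $\pi\mathbb Q$. It then has a gap, or a split pair with $\theta/\pi$ irrational.

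*Condition 1.* Let $U$ be the set of complex quadruples of the given class for which $\det A_0\ne0$ and all roots are simple. It is the complement of a proper algebraic set, so it is connected. Eigenvectors can be chosen analytically near each point of $U$. The set where some $XV(S)$ with $|S|=n$ is singular is thus locally the zero set of $\prod_S\det XV(S)$. By the identity theorem, this set is all of $U$ or has a null intersection with the real quadruples. The same holds with $\Gamma$ in place of $X$. One test point for each statement suffices.

For $X$, take $A_0,A_1$ as above. Give each of $B_0,B_1$ a small first column that makes the pair controllable, and set the other columns to zero. The roots remain simple and finite, and Lemma 2 applies to every $S$. This also covers $\Gamma=X$.

For $\Gamma=[\,-Z\ \ I\,]$, which occurs in the state-feedback case, take $B_0=B_1=0$ and $A_0$ as above. Let $A_1$ have distinct large eigenvalues $\omega_l$ and a freely chosen eigenbasis $e_l$. The images under $\Gamma$ of the $2n$ eigenvectors of the pencil are an eigenbasis of $A_0^\top$ and the vectors
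$$\big((I-\omega_lA_0^\top)^{-1}Q-Z\big)e_l .$$
For large $\omega_l$, the matrices in brackets are close to $-Z$ and thus invertible. A generic choice of the $e_l$ makes every $n$ of the $2n$ images independent. ∎

### C. Proof of Lemma 3

At $t=0$, (7) is the pencil of the discrete-time algebraic Riccati equation. For $(A_0,B_0)$ stabilizable and $(A_0,Q)$ detectable, it has $n$ roots strictly inside and $n$ strictly outside the unit circle, and $XV_-$ is invertible [14].

Suppose $\Gamma V_+d=0$, and put $\xi_i=V_+J_+^{-i}d$ for $i\le0$. This solution decays as $i\to-\infty$. The recursion gives
$$\lambda_i^*x_i-\lambda_{i+1}^*x_{i+1}=x_i^*Qx_i+\lambda_{i+1}^*G_0\lambda_{i+1}\ge0 .$$
The sum over $i<0$ equals $-\lambda_0^*x_0$, which is nonpositive because $\Gamma\xi_0=0$. Hence $Qx_i=0$ and $B_0^\top\lambda_{i+1}=0$ for all $i<0$. It follows that $B_0^\top(A_0^\top)^l\lambda_0=0$ for all $l\ge0$, so $\lambda_0=0$ by controllability. The condition $\Gamma\xi_0=0$ then gives $x_0=0$, and so $d=0$. Thus $0$ is balanced.

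Now let $t$ be balanced and consider $K_N(t)\zeta=e$. Eliminating the inputs gives
$$E_t\xi_{i+1}-F_t\xi_i=e_i',\qquad X\xi_0=0,\qquad\Gamma\xi_N=e_N',$$
with $\|e'\|\le C\|e\|$. In Weierstrass coordinates, this consists of a forward recursion with the Schur matrix $J_-$ and a backward recursion with the Schur matrix $J_+$. Starting both at zero gives a particular solution of norm at most $C\|e\|$, by Young's convolution inequality.

For large $N$, the matrix in (11) with $r=1$ has a uniformly bounded inverse. The boundary error of the particular solution is therefore removed by a unique solution (8), whose norm is again at most $C\|e\|$. ∎
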